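\documentclass[12pt,reqno]{article}

\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks,bookmarks=false]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Fast Learning Rate Transfer in Shallow Linear Networks:\\ A Short Proof by Endpoint Balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A learning rate transfers fast across width if the cost of reusing it is negligible compared with the effect of width on the tuned loss. \citet{sakai2026fast} proved fast transfer for a shallow linear network of width $n$ trained for $T$ steps, where $T\to\infty$ and $T=o(\sqrt n)$. Their theorem also gives exact transfer rates and the limit laws of the tuned learning rate and loss. We give a short, self-contained proof of the full theorem. At a stationary learning rate, two exact identities express the learning rate and the loss through the extreme eigenvalues of the kernel, up to corrections that are Lipschitz uniformly in $T$. The limit laws then follow by differentiating the classical step size and convergence factor of Richardson iteration. The argument has two further consequences under the same spectral assumption. (i) The limit law of the learning rate holds for every sequence $T\to\infty$. (ii) The condition $T=o(\sqrt n)$ is necessary for fast transfer.
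\end{abstract}

\section{Introduction}\label{sec:introduction}

\subsection{Background and Motivation}

Under the parameterization $\mu$P, a learning rate tuned on a narrow network often works well on a much wider one \citep{yang2022tensor}. For deep linear networks trained for a fixed number of steps, \citet{hayou2025proof} proved that the tuned value converges as the width grows. \citet{ghosh2026understanding} proposed a quantitative criterion, \emph{fast transfer}, which asks that the loss incurred by reusing the tuned value be of smaller order than the loss difference between the two widths.

Two recent studies allow the training horizon $T$ to grow with the width $n$. \citet{wen2026fast} treat sketched linear regression with a power-law spectrum. \citet{sakai2026fast} treat a linear network with one trainable matrix and fixed data. The main result of the latter paper, its Theorem~3.4, gives Gaussian limits for the tuned learning rate and loss when $T=o(\sqrt n)$, together with the exact orders of three transfer gaps.

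The only proof of that theorem known to us is the original one. It expands the $2T$-th power of a perturbed matrix, bounds the noncommutative remainders, and finds the limits of the Fr\'echet derivatives one spectral block at a time. It also localizes the random optimizer through uniform estimates on a shrinking window. These steps occupy sixteen intermediate statements in Appendices~E--G of that paper. Yet the final limits involve only the two extreme eigenvalues, which suggests the following question:
\begin{quote}
    \emph{Can the problem be reduced to the two extreme eigenvalues before any expansion in the width is made?}
\end{quote}

\subsection{This Study}

We carry out this reduction by solving the first-order condition for the ratio of the two extreme contraction factors. The logarithm of this ratio equals $(2T-1)^{-1}$ times a uniformly Lipschitz function, so its fluctuation is negligible. What remains is a pair of rational functions of two eigenvalues, and neither function depends on $T$.

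The paper contains the following results:
\begin{itemize}[leftmargin=*]
    \item \textbf{A short proof of the growing-horizon theorem}: We recover both limit laws and all three rates of \citet{sakai2026fast} (Theorem~\ref{thm:main}; Corollary~\ref{cor:fast}). Beyond the loss formula and the central limit theorem for the initialization, the proof has two intermediate statements (Lemma~\ref{lem:balance}; Proposition~\ref{prop:expansion}). The only perturbation result it uses is the smoothness of a simple eigenpair.
    \item \textbf{Expansions at arbitrary growing horizons}: The same argument gives the fluctuations of the tuned learning rate and of the logarithm of the tuned excess loss for every sequence $T\to\infty$ (Proposition~\ref{prop:expansion}).
    \item \textbf{Necessity of the growth condition}: It follows in a few lines that fast transfer fails unless $T=o(\sqrt n)$ (Proposition~\ref{prop:necessity}).
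\end{itemize}

Our starting point is a device from the original paper. \citet[Proposition~E.1]{sakai2026fast} take the logarithm of the same ratio to expand the deterministic infinite-width optimizer. We use it at both widths, control its dependence on the initialization, and add a companion identity for the loss. Appendix~\ref{app:related} records the other ideas that we borrow.

\section{Problem Setup and Transfer Framework}\label{sec:setup}

The model and the definitions in this section are those of \citet{sakai2026fast}.

\subsection{Model and loss dynamics}

The data $X\in\mathbb R^{m\times d}$ and $y\in\mathbb R^m$ are fixed throughout. The network is $x\mapsto V^\top W_1W_0x$, with $W_0\in\mathbb R^{n\times d}$, $W_1\in\mathbb R^{n\times n}$, and $V\in\mathbb R^n$. Initially, all entries are independent centered Gaussians, of variance $d^{-1}$ in $W_0$, $n^{-1}$ in $W_1$, and $n^{-2}$ in $V$. The residual is $\chi=XW_0^\top W_1^\top V-y$ and the loss is $(2m)^{-1}\|\chi\|^2$. Gradient descent with constant learning rate $\eta$ is applied to $W_1$ alone, and $\chi_n^{(t)}$ denotes the residual after $t$ steps. Put
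\[
    K=d^{-1}XX^\top,\qquad
    A_n=\|V\|^2XW_0^\top W_0X^\top,\qquad
    B_A(\eta)=I-\eta A/m.
\]

\begin{proposition}[Loss after $T$ steps]\label{prop:dynamics}
    The loss of the width-$n$ network after $T$ steps equals
    \[
        \phi_{n,T}(\eta)=(2m)^{-1}\|B_{A_n}(\eta)^T\chi_n^{(0)}\|^2.
    \]
\end{proposition}

\subsection{Infinite-width objective and excess loss}

The infinite-width objective is $\phi_{\infty,T}(\eta)=(2m)^{-1}\|B_K(\eta)^Ty\|^2$. Let $\lambda_1>\dots>\lambda_r>0$ list the positive eigenvalues of $K$ without repetition. Write $c_j$ for the squared norm of the component of $y$ in the $\lambda_j$-eigenspace, and $c_0$ for that of its component in $\ker(K)$.

Let $P$ be the orthogonal projector onto $\mathcal H=\operatorname{range}(K)=\operatorname{range}(X)$. The symmetric matrices $A_n$ and $K$ vanish on $\mathcal H^\perp$, and $\chi_n^{(0)}+y\in\mathcal H$. Hence $\mathcal H^\perp$ contributes the same constant to both objectives. For a vector $\chi\in\mathcal H$ and a symmetric operator $A$ on $\mathcal H$, set
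\[
    \Phi_T(\eta;\gamma)=(2m)^{-1}\chi^\top B_A(\eta)^{2T}\chi,\qquad\gamma=(\chi,A).
\]
Then, for $\nu\in\{n,\infty\}$,
\[
    \phi_{\nu,T}(\eta)=\frac{c_0}{2m}+\Phi_T(\eta;\gamma_\nu),\qquad
    \gamma_n=(P\chi_n^{(0)},A_n|_{\mathcal H}),\qquad
    \gamma_\infty=(-Py,K|_{\mathcal H}).
\]
In an eigenbasis of $A$, the excess loss $\Phi_T$ is a nonnegative combination of even powers of affine functions of $\eta$. It is therefore convex in $\eta$.

\subsection{Tuned learning rates and transfer gaps}

Let $\eta_{n,T}$ be the smallest minimizer of $\phi_{n,T}$ on a fixed interval $[\eta_\ell,\eta_u]$, and let $\eta_{\infty,T}$ be the smallest minimizer of $\phi_{\infty,T}$ on $[0,\infty)$. Denote the tuned excess losses by $S_{\nu,T}=\Phi_T(\eta_{\nu,T};\gamma_\nu)\ge0$, so that
\[
    \phi_{n,T}(\eta_{n,T})-\phi_{\infty,T}(\eta_{\infty,T})=S_{n,T}-S_{\infty,T}.
\]

\begin{definition}
    The loss gap, hyperparameter gap, and transfer suboptimality gap are
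    \[
        a_{n,T}=|S_{n,T}-S_{\infty,T}|,\quad
        b_{n,T}=|\eta_{n,T}-\eta_{\infty,T}|,\quad
        c_{n,T}=\phi_{\infty,T}(\eta_{n,T})-\phi_{\infty,T}(\eta_{\infty,T}).
    \]
    Transfer is \emph{fast} if $c_{n,T}=o_p(a_{n,T})$.
\end{definition}

Limits are taken as $n\to\infty$ along a deterministic sequence $T=T_n$, and $\epsilon_n=n^{-1/2}$. The notation $Y_n=\Theta_p(Z_n)$ means that both $Y_n/Z_n$ and $Z_n/Y_n$ are $O_p(1)$.

\section{Main results}\label{sec:main}

\subsection{Limit laws and rates at growing horizons}

We keep the spectral hypothesis of \citet[Assumption~3.2]{sakai2026fast}.

\begin{assumption}[Endpoint activity]\label{asmp:endpoint}
    We have $r\ge2$, the eigenvalues $\lambda_1$ and $\lambda_r$ are simple, and $c_1,c_r>0$.
\end{assumption}

Let $u_1,u_r$ be unit eigenvectors of $K$ for $\lambda_1,\lambda_r$, and define
\begin{gather*}
    \eta_*=\frac{2m}{\lambda_1+\lambda_r},\qquad
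    q_*=\frac{\lambda_1-\lambda_r}{\lambda_1+\lambda_r},\qquad
    L_*=\log\frac{c_1\lambda_1}{c_r\lambda_r},\\
    a_1^*=\exp\Big(-\frac{\lambda_1L_*}{\lambda_1+\lambda_r}\Big),\qquad
    a_r^*=\exp\Big(\frac{\lambda_rL_*}{\lambda_1+\lambda_r}\Big).
\end{gather*}
The limit laws are expressed through the Gaussian matrix $\Xi=\alpha K+XGX^\top$. Here $\alpha\sim\mathcal N(0,2)$, and $G$ is an independent centered symmetric Gaussian $d\times d$ matrix with $\mathbb E(G_{ij}G_{i'j'})=d^{-2}(\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'})$. Put $\xi_j=u_j^\top\Xi u_j$ for $j\in\{1,r\}$.

\begin{lemma}[Fluctuations of the initialization]\label{lem:clt}
    We have $\sqrt n(A_n-K)\stackrel{d}{\longrightarrow}\Xi$ and $\|\gamma_n-\gamma_\infty\|=O_p(\epsilon_n)$. The centered Gaussian vector $(\xi_1,\xi_r)$ has nonsingular covariance.
\end{lemma}

\begin{theorem}[Growing-horizon limit laws and rates; {\citealp[Theorem~3.4]{sakai2026fast}}]\label{thm:main}
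    Let Assumption~\ref{asmp:endpoint} hold, let $\eta_\ell<\eta_*<\eta_u$, and let $T\to\infty$ with $T/\sqrt n\to0$. Then, jointly,
    \begin{align}
        \sqrt n\,(\eta_{n,T}-\eta_{\infty,T})
        &\stackrel{d}{\longrightarrow}\Omega_{\eta,*}:=-\frac{2m(\xi_1+\xi_r)}{(\lambda_1+\lambda_r)^2},\label{eq:eta-limit}\\
        \frac{\sqrt n}{Tq_*^{2T-1}}\big(\phi_{n,T}(\eta_{n,T})-\phi_{\infty,T}(\eta_{\infty,T})\big)
        &\stackrel{d}{\longrightarrow}\Omega_{L,*}:=\frac{\eta_*}{m^2}(c_1a_1^*\xi_1-c_ra_r^*\xi_r).\label{eq:loss-limit}
    \end{align}
    The three gaps satisfy
    \begin{gather*}
        a_{n,T}=\Theta_p\Big(\frac{Tq_*^{2T-1}}{\sqrt n}\Big),\qquad
        b_{n,T}=\Theta_p\Big(\frac1{\sqrt n}\Big),\\
        c_{n,T}=\Theta_p\big(T^2q_*^{2T-2}b_{n,T}^2\big)=\Theta_p\Big(\frac{T^2q_*^{2T-2}}{n}\Big).
    \end{gather*}
\end{theorem}

The original statement abbreviates the scales as $\rho_{L,T}=Tq_*^{2T-1}$ and $\rho_{G,T}=\kappa_T=T^2q_*^{2T-2}$, and writes $\Omega_{L,*}$ as a Frobenius inner product with $\Xi$. It also assumes $\eta_\ell>0$ and $\eta_u<2m/\lambda_1$, which we do not need. Dividing the rate of $c_{n,T}$ by that of $a_{n,T}$ gives Corollary~3.5 of the same paper.

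\begin{corollary}[Fast transfer]\label{cor:fast}
    In the setting of Theorem~\ref{thm:main}, $c_{n,T}/a_{n,T}=\Theta_p(T/(q_*\sqrt n))$, so transfer is fast.
\end{corollary}

\subsection{Failure of fast transfer at longer horizons}

The original theorem gives a sufficient condition on the horizon. Our proof shows that this condition cannot be weakened.

\begin{proposition}[Necessity of the growth condition]\label{prop:necessity}
    Let Assumption~\ref{asmp:endpoint} hold, let $\eta_\ell<\eta_*<\eta_u$, and let $T\to\infty$. If transfer is fast, then $T/\sqrt n\to0$.
\end{proposition}

\section{Endpoint structure of hyperparameter transfer}\label{sec:structure}

This section states the two steps that lead to Theorem~\ref{thm:main}. Their proofs are in Appendix~\ref{app:main}. Assumption~\ref{asmp:endpoint} is in force from now on.

\subsection{Exact identities at a stationary learning rate}\label{subsec:identities}

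We use one standard fact \citep[Theorem~1]{magnus1985differentiating}: a simple eigenvalue of a real symmetric matrix and its unit eigenvector $u$ extend to $C^\infty$ functions of the matrix nearby, and the derivative of the eigenvalue in the direction $E$ is $u^\top Eu$.\footnote{Apply the implicit function theorem to $Av=\mu v$, $\|v\|^2=1$. At an eigenpair $(u,\lambda)$ of $K$, the linearization $(h,t)\mapsto((K-\lambda I)h-tu,\,2u^\top h)$ is injective when $\lambda$ is simple. For the derivative, differentiate $Av=\mu v$ and multiply by $u^\top$.} Thus, for symmetric $A$ on $\mathcal H$ close to $K|_{\mathcal H}$, the largest and smallest eigenvalues $\mu_1,\mu_r$ and their unit eigenvectors $v_1,v_r$ are smooth in $A$, and
\begin{equation}\label{eq:eigenvalue}
    \mu_j=\lambda_j+u_j^\top(A-K)u_j+O(\|A-K\|^2)\qquad(j\in\{1,r\}).
\end{equation}

For $z=(\eta,\chi,A)$ near $z_*=(\eta_*,\gamma_\infty)$, define the smooth functions
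\[
    w_j=(v_j^\top\chi)^2,\qquad
    \beta=1-\frac{\eta\mu_r}{m},\qquad
    \tau=\frac{\eta\mu_1/m-1}{\beta},\qquad
    R=\frac{B_A(\eta)(I-v_1v_1^\top-v_rv_r^\top)}{\beta}.
\]
The two extreme contraction factors are $\beta$ and $-\tau\beta$. The operator $R$ collects all interior modes, whatever their multiplicities. At $z_*$ we have $w_j=c_j$, $\beta=q_*$, and $\tau=1$. We also have $\|R\|_{\mathrm{op}}<1$ there, because $|1-\eta_*\lambda_j/m|<q_*$ for $1<j<r$. Solving the definitions of $\beta$ and $\tau$ gives
\begin{equation}\label{eq:coordinates}
    \eta=\frac{m(1+\tau)}{\mu_1+\tau\mu_r},\qquad
    \beta=\frac{\mu_1-\mu_r}{\mu_1+\tau\mu_r}.
\end{equation}
Write $k=2T-1$, and set
\[
    M_k=\frac{w_r\mu_r+\chi^\top AR^k\chi}{w_1\mu_1},\qquad
    N_k=w_r\Big(1-\frac{\mu_r}{\mu_1}\Big)+\chi^\top\Big(I-\frac{A}{\mu_1}\Big)R^k\chi.
\]

\begin{lemma}[Endpoint balance]\label{lem:balance}
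    There is a closed ball $U$ centered at $z_*$, independent of $T$, on which the following hold for all large $T$.
    \begin{enumerate}[label=\textup{(\roman*)}]
        \item The functions $\beta,\tau,M_k,N_k$ are positive. As $T\to\infty$, $M_k\to w_r\mu_r/(w_1\mu_1)$ and $N_k\to w_r(1-\mu_r/\mu_1)$ uniformly. Both $\log M_k$ and $\log N_k$ are bounded and Lipschitz, with constants independent of $T$.
        \item The derivative $\partial_\eta\Phi_T$ has the sign of $\tau^k-M_k$. Wherever it vanishes,
        \begin{equation}\label{eq:balance}
            \log\tau=k^{-1}\log M_k,\qquad 2m\,\Phi_T=\beta^kN_k.
        \end{equation}
    \end{enumerate}
\end{lemma}

\subsection{Perturbation limits at arbitrary growing horizons}

By the first identity in \eqref{eq:balance}, a perturbation of size $\epsilon_n$ changes the tuned value of $\tau$ by only $O_p(\epsilon_n/T)$. To first order, we may therefore differentiate \eqref{eq:coordinates} in $(\mu_1,\mu_r)$ with $\tau$ held at $1$. The second identity converts the change in $\beta$ into a change in the loss. The outcome is as follows.

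\begin{proposition}[Tuned learning rate and tuned loss]\label{prop:expansion}
    Let $\eta_\ell<\eta_*<\eta_u$, and let $T\to\infty$ at any rate. Then $\phi_{\infty,T}'(\eta_{\infty,T})=0$ for large $T$, and
    \begin{equation}\label{eq:reference}
        \eta_{\infty,T}=\eta_*+O(T^{-1}),\qquad
        \frac{S_{\infty,T}}{q_*^{2T-1}}\to\frac{c_ra_r^*(\lambda_1-\lambda_r)}{2m\lambda_1}.
    \end{equation}
    With $e_j=u_j^\top(A_n-K)u_j$, we also have
    \begin{align}
        \eta_{n,T}-\eta_{\infty,T}&=-\frac{2m(e_1+e_r)}{(\lambda_1+\lambda_r)^2}+o_p(\epsilon_n),\label{eq:eta-expansion}\\
        \frac1{2T-1}\log\frac{S_{n,T}}{S_{\infty,T}}&=\frac{2(\lambda_re_1-\lambda_1e_r)}{\lambda_1^2-\lambda_r^2}+o_p(\epsilon_n).\label{eq:loss-expansion}
    \end{align}
\end{proposition}

By Lemma~\ref{lem:clt}, \eqref{eq:eta-expansion} gives the limit law \eqref{eq:eta-limit} for every sequence $T\to\infty$. The law \eqref{eq:loss-limit} comes from exponentiating \eqref{eq:loss-expansion}, and the rate of $c_{n,T}$ comes from Taylor's theorem.

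\section{Implications for learning-rate transfer}\label{sec:implications}

\paragraph{Relation to Richardson iteration.}
At $\tau=1$, the formulas \eqref{eq:coordinates} are the optimal step size $2m/(\mu_1+\mu_r)$ and convergence factor $(\mu_1-\mu_r)/(\mu_1+\mu_r)$ of Richardson iteration for $A/m$ \citep[Section~4.2.1]{saad2003iterative}. \citet{sakai2026fast} noted this connection for the limit $\eta_*$. Proposition~\ref{prop:expansion} extends it to the fluctuations. The learning rate responds to the sum of the extreme eigenvalues, and the loss responds to their ratio. This accounts for their observation that the two responses are not proportional.

\paragraph{Relation to the threshold in sketched regression.}
The condition $T=o(\sqrt n)$ also appears in \citet[Theorem~4]{wen2026fast}. Their Remark~5 explains its sharpness in their model: the top eigenvalue fluctuates on the scale $n^{-1/2}$, whereas the loss along its eigendirection varies on the scale $1/T$. The same comparison of scales underlies Proposition~\ref{prop:necessity}. In the present model, the optimum stays away from the stability edge, and the tuned learning rate remains $\sqrt n$-consistent even when fast transfer fails.

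\section{Conclusion}

We derived the growing-horizon theorem of \citet{sakai2026fast} from two exact identities at the tuned learning rate. They replace the expansion of high matrix powers by the differentiation of two scalar functions that do not depend on the horizon. They also show that $T=o(\sqrt n)$ is the exact condition for fast transfer at growing horizons under endpoint activity.

The argument relies on a gap between each extreme eigenvalue and the rest of the spectrum, so it does not cover spectra that accumulate at zero. We have also left aside the separate fixed-horizon results of the original paper.

\appendix

\section{Additional related work}\label{app:related}

\paragraph{Ingredients from earlier analyses of transfer.}
Proposition~\ref{prop:dynamics} and the first assertion of Lemma~\ref{lem:clt} are contained in Proposition~2.1 and Lemma~3.3 of \citet{sakai2026fast}. We include their short proofs for completeness. We do not need the joint limit law of the kernel and the initial prediction obtained there. The comparison of $c_{n,T}$ with curvature times $b_{n,T}^2$ goes back to \citet{ghosh2026understanding}. Both \citet{wen2026fast} and \citet{sakai2026fast} use it with horizon-dependent curvature.

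\paragraph{Classical arguments.}
Tuning $\eta$ is a weighted $\ell^{2T}$ approximation problem, and convergence of such approximations to a minimax approximation is the idea behind the algorithm of \citet{polya1913algorithme}. Proving consistency from a sign change of a monotone estimating equation is standard, as is the delta method with a moving center; see \citet[Chapters~3 and~5]{vaart1998asymptotic}. We write out the instances that we use.

\section{Loss dynamics and initialization}\label{app:basic}

\subsection{Proof of Proposition~\ref{prop:dynamics}}

The gradient of the loss in $W_1$ is $m^{-1}V\chi^\top XW_0^\top$. One step therefore changes the prediction $XW_0^\top W_1^\top V$ by $-(\eta/m)A_n\chi$. Thus $\chi_n^{(t+1)}=B_{A_n}(\eta)\chi_n^{(t)}$, and the formula follows by iteration.
\hfill\qedsymbol

\subsection{Proof of Lemma~\ref{lem:clt}}

Write $A_n=s_nX\Sigma_nX^\top$, where $s_n=n^{-1}\sum_i(nV_i)^2$ and $\Sigma_n=n^{-1}W_0^\top W_0$. These are independent averages of i.i.d.\ terms, and the central limit theorem gives
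\[
    \sqrt n\,(s_n-1,\ \Sigma_n-d^{-1}I)\stackrel{d}{\longrightarrow}(\alpha,G).
\]
By Slutsky's theorem, $\sqrt n(A_n-K)\stackrel{d}{\longrightarrow}\alpha K+XGX^\top$. Averaging first over $W_1$, we also get
\[
    \mathbb E\|\chi_n^{(0)}+y\|^2=n^{-1}\,\mathbb E\|V\|^2\,\mathbb E\|W_0X^\top\|_{\mathrm F}^2=n^{-1}\operatorname{tr}K.
\]
Hence $\|\gamma_n-\gamma_\infty\|=O_p(\epsilon_n)$. Finally, for $i,j\in\{1,r\}$,
\[
    \mathbb E(\xi_i\xi_j)=2\lambda_i\lambda_j+2d^{-2}(u_i^\top XX^\top u_j)^2=2\lambda_i\lambda_j(1+\delta_{ij}).
\]
This covariance matrix has determinant $12\lambda_1^2\lambda_r^2>0$.
\hfill\qedsymbol

\section{Proof of the growing-horizon results}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:balance}}

Choose $U$ so small that the functions of Section~\ref{subsec:identities} are smooth on a neighborhood of $U$, the quantities $\beta,\tau,w_1,w_r,\mu_r,\mu_1-\mu_r$ are positive on $U$, and $\|R\|_{\mathrm{op}}\le\vartheta$ on $U$ for some $\vartheta\in(0,1)$. Then $\|R^k\|_{\mathrm{op}}\le\vartheta^k$. By the product rule, the first derivatives of $R^k$ in $z$ are $O(k\vartheta^{k-1})$, uniformly on $U$. Hence $R^k\to0$ in $C^1(U)$, so $M_k$ and $N_k$ converge in $C^1(U)$ to the stated limits. These limits are positive on the compact convex set $U$, which proves (i).

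Since $k$ is odd,
\[
    B_A(\eta)^k=\beta^k\big(v_rv_r^\top-\tau^kv_1v_1^\top+R^k\big).
\]
Consequently,
\[
    \partial_\eta\Phi_T=-\frac{T}{m^2}\chi^\top AB_A(\eta)^k\chi=\frac{T}{m^2}\beta^kw_1\mu_1(\tau^k-M_k).
\]
This gives the sign of the derivative and the first identity in \eqref{eq:balance}. If the derivative vanishes, then $\chi^\top(I-tA)B_A(\eta)^k\chi$ does not depend on $t\in\mathbb R$. Its value is $2m\Phi_T$ at $t=\eta/m$, and it is $\beta^kN_k$ at $t=1/\mu_1$. This is the second identity.
\hfill\qedsymbol

\subsection{Proof of Proposition~\ref{prop:expansion}}

\paragraph{Both optimizers satisfy the identities.}
At $\gamma=\gamma_\infty$, we have $\tau-1=2(\eta/\eta_*-1)/\beta$, which has the sign of $\eta-\eta_*$. Fix a small $\delta>0$. Since $\gamma_n\stackrel{p}{\longrightarrow}\gamma_\infty$, for both $\nu=n$ and $\nu=\infty$ the power $\tau^k$ tends in probability to $0$ at $(\eta_*-\delta,\gamma_\nu)$ and to $\infty$ at $(\eta_*+\delta,\gamma_\nu)$. As $\log M_k$ is bounded, Lemma~\ref{lem:balance}(ii) gives
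\[
    \phi_{\nu,T}'(\eta_*-\delta)<0<\phi_{\nu,T}'(\eta_*+\delta)
\]
with probability tending to one. By convexity, $\eta_{\nu,T}$ is then a stationary point within $\delta$ of $\eta_*$. Thus both points $z_\nu=(\eta_{\nu,T},\gamma_\nu)$ tend to $z_*$ in probability, and \eqref{eq:balance} holds at both with probability tending to one. We work on this event below. For $\nu=\infty$, these statements are deterministic.

\paragraph{The infinite-width point.}
At $z_\infty$, we have $\mu_j=\lambda_j$ and $k\log\tau=\log M_k\to-L_*$, so $k(\tau-1)\to-L_*$. Now \eqref{eq:coordinates} gives $\eta_{\infty,T}=\eta_*+O(T^{-1})$ and
\[
    \Big(\frac{\beta}{q_*}\Big)^k=\Big(1+\frac{\lambda_r(\tau-1)}{\lambda_1+\lambda_r}\Big)^{-k}\to a_r^*.
\]
Since $2mS_{\infty,T}=\beta^kN_k$ and $N_k(z_\infty)\to c_r(1-\lambda_r/\lambda_1)$, this proves \eqref{eq:reference}.

\paragraph{The difference between the two points.}
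Write $\Delta g=g(z_n)-g(z_\infty)$ for a function $g$ on $U$. By \eqref{eq:coordinates}, $\eta$ and $\log\beta$ are fixed smooth functions of the triple $(\mu_1,\mu_r,\log\tau)$, which tends to $(\lambda_1,\lambda_r,0)$ at both points. Together with \eqref{eq:balance} and Lemma~\ref{lem:balance}(i), this gives a constant $C$ such that, with probability tending to one,
\[
    |\Delta\eta|\le C\big(\|\Delta\gamma\|+|\Delta\log\tau|\big),\qquad
    |\Delta\log\tau|=\frac{|\Delta\log M_k|}{k}\le\frac Ck\big(\|\Delta\gamma\|+|\Delta\eta|\big).
\]
Substitute the second bound into the first. Once $k\ge2C^2$, the term in $|\Delta\eta|$ can be absorbed on the left, and Lemma~\ref{lem:clt} yields $\Delta\eta=O_p(\epsilon_n)$. Hence $\Delta\log\tau=O_p(\epsilon_n/k)$ and $\Delta\log N_k=O_p(\epsilon_n)$. By \eqref{eq:eigenvalue},
\[
    \Delta(\mu_1,\mu_r,\log\tau)=(e_1,e_r,0)+o_p(\epsilon_n).
\]
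The mean value theorem applied to \eqref{eq:coordinates} now gives
\[
    \Delta\eta=-\frac{2m(e_1+e_r)}{(\lambda_1+\lambda_r)^2}+o_p(\epsilon_n),\qquad
    \Delta\log\beta=\frac{e_1-e_r}{\lambda_1-\lambda_r}-\frac{e_1+e_r}{\lambda_1+\lambda_r}+o_p(\epsilon_n).
\]
The first formula is \eqref{eq:eta-expansion}. The second gives \eqref{eq:loss-expansion}, because \eqref{eq:balance} implies
\[
    \frac1k\log\frac{S_{n,T}}{S_{\infty,T}}=\Delta\log\beta+\frac{\Delta\log N_k}{k}=\Delta\log\beta+o_p(\epsilon_n).
\]
\hfill\qedsymbol

\subsection{Proof of Theorem~\ref{thm:main}}

Lemma~\ref{lem:clt} gives $\sqrt n(e_1,e_r)\stackrel{d}{\longrightarrow}(\xi_1,\xi_r)$, so \eqref{eq:eta-limit} follows from \eqref{eq:eta-expansion}. Since $T\epsilon_n\to0$, \eqref{eq:loss-expansion} shows that $\log(S_{n,T}/S_{\infty,T})=o_p(1)$. Therefore
\[
    S_{n,T}-S_{\infty,T}=(1+o_p(1))\,S_{\infty,T}\log(S_{n,T}/S_{\infty,T}).
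\]
Inserting \eqref{eq:reference} and \eqref{eq:loss-expansion}, we obtain, jointly with \eqref{eq:eta-limit},
\[
    \frac{\sqrt n\,(S_{n,T}-S_{\infty,T})}{Tq_*^{2T-1}}
    \stackrel{d}{\longrightarrow}
    \frac{c_ra_r^*(\lambda_1-\lambda_r)}{2m\lambda_1}\cdot\frac{4(\lambda_r\xi_1-\lambda_1\xi_r)}{\lambda_1^2-\lambda_r^2}
    =\frac{\eta_*}{m^2}c_ra_r^*\Big(\frac{\lambda_r}{\lambda_1}\xi_1-\xi_r\Big).
\]
This is \eqref{eq:loss-limit}, since $a_r^*/a_1^*=e^{L_*}$ means $c_ra_r^*\lambda_r/\lambda_1=c_1a_1^*$. Both limits are nonzero linear forms in the nondegenerate Gaussian vector $(\xi_1,\xi_r)$. Neither has an atom at zero, so the rates of $a_{n,T}$ and $b_{n,T}$ follow.

For the last gap, let $q(\eta)=\max_{1\le j\le r}|1-\eta\lambda_j/m|$. The maximum is attained at $j=r$ for $0\le\eta\le\eta_*$ and at $j=1$ otherwise. The function $q$ is Lipschitz, with minimum $q(\eta_*)=q_*$. Since $c_1,c_r>0$,
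\[
    \phi_{\infty,T}''(\eta)=\frac{T(2T-1)}{m^3}\sum_{j=1}^rc_j\lambda_j^2\Big(1-\frac{\eta\lambda_j}{m}\Big)^{2T-2}\asymp T^2q(\eta)^{2T-2},
\]
where $\asymp$ denotes two-sided bounds with positive constants that depend only on the data. As $\eta_{\infty,T}$ is stationary, Taylor's theorem gives
\begin{equation}\label{eq:penalty}
    c_{n,T}\asymp T^2q(\bar\eta)^{2T-2}\,b_{n,T}^2
\end{equation}
for some $\bar\eta$ between the two optimizers. Here $\bar\eta-\eta_*=O(T^{-1})+O_p(\epsilon_n)=O_p(T^{-1})$, so
\[
    1\le\big(q(\bar\eta)/q_*\big)^{2T-2}\le\big(1+O_p(T^{-1})\big)^{2T-2}=O_p(1).
\]
Thus $c_{n,T}=\Theta_p(T^2q_*^{2T-2}b_{n,T}^2)=\Theta_p(T^2q_*^{2T-2}/n)$.
\hfill\qedsymbol

\subsection{Proof of Proposition~\ref{prop:necessity}}

Consider the event $\mathcal E_n=\{S_{n,T}<S_{\infty,T},\ \sqrt n\,b_{n,T}>1\}$. Proposition~\ref{prop:expansion} and Lemma~\ref{lem:clt} give
\[
    \liminf_{n\to\infty}\mathrm P(\mathcal E_n)\ge\mathrm P\big(\lambda_r\xi_1<\lambda_1\xi_r,\ |\Omega_{\eta,*}|>1\big)>0,
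\]
because the two inequalities define a nonempty open set of values of $(\xi_1,\xi_r)$. On $\mathcal E_n$, we have $0<a_{n,T}\le S_{\infty,T}=O(q_*^{2T-1})$. The derivation of \eqref{eq:penalty} used no upper bound on $T$, and $q(\bar\eta)\ge q_*$ always holds. Hence there is a constant $c>0$ such that $c_{n,T}/a_{n,T}\ge cT^2/n$ on $\mathcal E_n$ for all large $n$. Fast transfer therefore forces $T^2/n\to0$.
\hfill\qedsymbol

\begin{thebibliography}{9}

\bibitem[Ghosh et~al.(2026)]{ghosh2026understanding}
Ghosh, N., D.~Wu, and A.~Bietti (2026).
Understanding the mechanisms of fast hyperparameter transfer.
In \emph{International Conference on Learning Representations}. arXiv:2512.22768.

\bibitem[Hayou(2025)]{hayou2025proof}
Hayou, S. (2025).
A proof of learning rate transfer under $\mu$P.
arXiv:2511.01734.

\bibitem[Magnus(1985)]{magnus1985differentiating}
Magnus, J.~R. (1985).
On differentiating eigenvalues and eigenvectors.
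\emph{Econometric Theory}~1, 179--191.

\bibitem[P\'olya(1913)]{polya1913algorithme}
P\'olya, G. (1913).
Sur un algorithme toujours convergent pour obtenir les polynomes de meilleure approximation de Tchebycheff pour une fonction continue quelconque.
\emph{Comptes Rendus de l'Acad\'emie des Sciences, Paris}~157, 840--843.

\bibitem[Saad(2003)]{saad2003iterative}
Saad, Y. (2003).
\emph{Iterative Methods for Sparse Linear Systems} (2nd ed.).
SIAM.

\bibitem[Sakai and Imaizumi(2026)]{sakai2026fast}
Sakai, M. and M.~Imaizumi (2026).
Fast learning rate transfer in shallow linear networks at growing training horizons.
arXiv:2609.35029.

\bibitem[van~der Vaart(1998)]{vaart1998asymptotic}
van~der Vaart, A.~W. (1998).
\emph{Asymptotic Statistics}.
Cambridge University Press.

\bibitem[Wen et~al.(2026)]{wen2026fast}
Wen, G.~G., A.~Bietti, N.~Ghosh, T.~Misiakiewicz, and D.~Wu (2026).
On fast hyperparameter transfer across width and training horizon.
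arXiv:2612.01449.

\bibitem[Yang et~al.(2022)]{yang2022tensor}
Yang, G., E.~J. Hu, et~al. (2022).
Tensor Programs V: Tuning large neural networks via zero-shot hyperparameter transfer.
arXiv:2203.03466.

\end{thebibliography}

\end{document}
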